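# A SHORT PROOF OF HART'S ENDPOINT THEOREM FOR ARMA DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Hart showed that, under certain endpoint conditions on a density $f$ on $[0,\pi]$, a suitably tuned ARMA estimator has asymptotically smaller mean integrated squared error (MISE) than the best window-type cosine series estimator. The simplest such conditions are $f'(0+)\ne0$, $f'(\pi-)=0$ and $f''$ square integrable. A short proof of the full theorem, including its exact constants, is given. One integral inequality replaces the numerical tables and the separate cases of the original proof. The argument also recovers Hart's comparison with the truncated series when the Fourier coefficients vary regularly with index $-\rho$, $\rho>1/2$. It gives the comparison with the best window for all such coefficients with $\rho\ge2$.

*Key words and phrases.* Density estimation, cosine series, ARMA estimator, regular variation, energy identity.

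## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a square integrable density $f$ on $[0,\pi]$, and put

$$\phi_j=\int_0^\pi f(x)\cos jx\,dx,\qquad \hat\phi_j=n^{-1}\sum_{i=1}^n\cos jX_i .$$

For $m\ge1$ and $|\alpha|<1$, the ARMA estimator of Hart (1987, 1988) keeps the first $m$ sample coefficients and continues them geometrically:

$$\hat f_n(x;m,\alpha)=\frac1\pi\Big(1+2\sum_{j\le m}\hat\phi_j\cos jx+2\sum_{j>m}\hat\phi_m\alpha^{j-m}\cos jx\Big).\tag{1.1}$$

The choice $\alpha=0$ gives the truncated series of Cencov (1962) and Kronmal and Tarter (1968). A window estimator instead uses coefficients $w_n(j)\hat\phi_j$ with nonrandom weights. The best weights were found by Watson (1969), following work of Watson and Leadbetter (1963) on kernels. Cline (1990) studied optimal kernels under regular variation.

Building on the bias calculations of Hart and Gray (1985), Hart proved that (1.1) asymptotically improves on the best window when $f$ is smoother at one endpoint than at the other, in the sense of Section 4. This is Theorem 6 of his 1987 report, and it rests on his Theorems 4 and 5. We prove all three. Numbering and comparisons refer to the report, which contains the only proof we have seen. Of the 1988 journal version we have seen only the abstract.

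There are two main simplifications. First, the bias constant is the squared norm of a function satisfying a first order linear differential equation. Squaring that equation gives a rational bound for the constant, from which both of Hart's strict inequalities follow at once. Second, we measure all three risks on the scale of the best truncation point. Their limits then come from dominated convergence, and no regularly varying function has to be inverted.

Section 2 records exact formulas for the MISE. Section 3 finds and compares their limits. The endpoint theorem is proved in Section 4, and Section 5 compares the argument with Hart's.

## 2. Mean Integrated Squared Error of the Estimators

Write $J_n(m,\alpha)=E\int_0^\pi\{\hat f_n(x;m,\alpha)-f(x)\}^2dx$, and let $J_{n,opt}$ be the smallest MISE of a window estimator. Set

$$v_j=2\operatorname{var}(\cos jX_1)=1+\phi_{2j}-2\phi_j^2,\qquad q_j=2n\phi_j^2 .$$

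Then $0<v_j\le2$ and $v_j\to1$. Since $\sum\phi_j^2<\infty$, the Cauchy–Schwarz inequality gives $\sum_{j\le m}v_j=m+O(\sqrt m)$.

By Parseval's identity, a cosine series estimator with coefficients $\hat\psi_j$ has MISE $(2/\pi)\sum_{j\ge1} E(\hat\psi_j-\phi_j)^2$. As $\hat\phi_j$ has mean $\phi_j$ and variance $v_j/(2n)$, we obtain the formulas of Hart and Watson:

$$\pi nJ_n(m,\alpha)=\sum_{j\le m}v_j+\frac{v_m\alpha^2}{1-\alpha^2}+2n\sum_{j>m}(\phi_j-\phi_m\alpha^{j-m})^2,\tag{2.1}$$

$$\pi nJ_{n,opt}=\sum_{j\ge1}\min_w\{w^2v_j+(1-w)^2q_j\}=\sum_{j\ge1}\frac{v_jq_j}{v_j+q_j}.\tag{2.2}$$

## 3. Regularly Varying Fourier Coefficients

Fix $\rho>1/2$ and write $p=2\rho$. In this section we assume that the $\phi_j$ are eventually nonzero and of one sign, and that for each $\varepsilon>0$

$$\big|\log(\phi_j/\phi_m)+\rho\log(j/m)\big|\le\varepsilon\{1+|\log(j/m)|\}\quad\text{for all large }j,m.\tag{3.1}$$

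If $\phi_j\sim Kj^{-\rho}$ with $K\neq0$, the left side tends to zero and (3.1) is immediate. This is the only case needed for the endpoint theorem.

More generally, (3.1) holds if $\phi_j=R(j)$, where $R$ is positive, measurable and regularly varying with index $-\rho$. Indeed, Potter's bound (Bingham, Goldie and Teugels 1987, Theorem 1.5.6) states that

$$R(y)/R(x)\le e^{\varepsilon}\max\{(y/x)^{-\rho+\varepsilon},(y/x)^{-\rho-\varepsilon}\}$$

for all large $x,y$. Taking logarithms and interchanging $x$ and $y$ gives (3.1).

We use two consequences of (3.1). If $j,m\to\infty$ and $0<t<\infty$, then

$$j/m\to t\quad\Longleftrightarrow\quad\phi_j^2/\phi_m^2\to t^{-p}.\tag{3.2}$$

For either limit keeps $\log(j/m)$ bounded (take $\varepsilon<\rho$), so the left side of (3.1) tends to zero. Also, taking $\varepsilon$ small gives constants $M$ and $\gamma=p-2\varepsilon>1$ such that

$$\phi_j^2/\phi_m^2\le M(j/m)^{-\gamma}\quad\text{for all large $m$ and all }j\ge m.\tag{3.3}$$

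For $c>0$ define

$$V=1+\frac1{2c},\qquad I=I_{\rho,c}=\int_0^\infty\{(1+y)^{-\rho}-e^{-cy}\}^2dy .$$

**Lemma 1.** *Assume (3.1), and let $m(1-\alpha_m)\to c>0$. Then, as $m\to\infty$, uniformly in $n$,*

$$\pi nJ_n(m,\alpha_m)=m\{V+o(1)\}+mq_m\{I+o(1)\},$$

$$\pi nJ_n(m,0)=m+O(\sqrt m)+mq_m\{(p-1)^{-1}+o(1)\}.$$

*Proof:* With $\alpha=\alpha_m$, the first term of (2.1) is $m+O(\sqrt m)$ and the second is asymptotic to $m/(2c)$. The third equals

$$mq_m\int_0^\infty\big(\phi_{m+\lceil my\rceil}/\phi_m-\alpha_m^{\lceil my\rceil}\big)^2dy .$$

By (3.2) the integrand tends to that of $I$. For large $m$ we have $0<\alpha_m\le e^{-c/(2m)}$, so by (3.3) the integrand is at most $2M(1+y)^{-\gamma}+2e^{-cy}$. Dominated convergence gives the first formula. With $\alpha=0$, the second term of (2.1) vanishes and the integral tends in the same way to $\int_0^\infty(1+y)^{-p}dy=(p-1)^{-1}$. ∎

As in Hart's report, let $m_n$ minimize $J_n(m,0)$, and let $m_n^*$ minimize

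$$Vm/n+2(p-1)I\sum_{j>m}\phi_j^2.\tag{3.4}$$

Ties may be broken arbitrarily. Write $J_n^*=J_n(m_n^*,\alpha_{m_n^*})$ and

$$B=\{(p-1)I\}^{1/p}V^{1-1/p},\qquad A=\frac{pB}{p-1},\qquad W=\int_0^\infty\frac{dt}{1+t^p}=\frac{\pi/p}{\sin(\pi/p)}.$$

The last equality is Euler's integral, and it shows that $W>1$.

**Theorem 1.** *Under the conditions of Lemma 1, as $n\to\infty$ we have $m_n\to\infty$, $2n\phi_{m_n}^2\to1$, $Vm_n^*/m_n\to B$, and*

$$J_n^*\sim A\,\frac{m_n}{\pi n},\qquad J_n(m_n,0)\sim\frac p{p-1}\,\frac{m_n}{\pi n},\qquad J_{n,opt}\sim W\,\frac{m_n}{\pi n}.\tag{3.5}$$

*Proof:* Put $a=V/\{(p-1)I\}$. Each of $m_n$ and $m_n^*$ minimizes a sum

$$S(m)=\sum_{j\le m}(b_j-q_j),$$

with $b_j=v_j$ and $b_j=a$ respectively. Minimizers exist because, for fixed $n$, the summands have a positive limit. They tend to infinity with $n$: for any fixed $l$ with $\phi_l\ne0$ and all $m<l$, we have $S(l)-S(m)\le\sum_{j\le l}b_j-2n\phi_l^2$, which is eventually negative.

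Comparing a minimizer $m$ with $m-1$ and $m+1$ gives

$$b_m\le q_m\le b_{m+1}\,\phi_m^2/\phi_{m+1}^2 .$$

By (3.2), therefore, $q_{m_n}\to1$ and $q_{m_n^*}\to a$, and hence $m_n^*/m_n\to a^{-1/p}=B/V$. Since $V+aI=Vp/(p-1)$, Lemma 1 gives the first two relations in (3.5).

For the third, take $m=m_n$ and write (2.2) as

$$\frac{\pi n}{m}J_{n,opt}=\int_0^\infty\frac{v_{\lceil mt\rceil}\,q_{\lceil mt\rceil}}{v_{\lceil mt\rceil}+q_{\lceil mt\rceil}}\,dt .$$

For each $t>0$ we have $v_{\lceil mt\rceil}\to1$ and, by (3.2), $q_{\lceil mt\rceil}\to t^{-p}$. The integrand thus tends to $1/(1+t^p)$. It is at most $v_{\lceil mt\rceil}\le2$ everywhere. For $t>1$ and large $n$ it is at most $q_{\lceil mt\rceil}\le2Mt^{-\gamma}$, by (3.3). Dominated convergence completes the proof. ∎

It remains to compare the three constants when $c=\rho$. The following bound is all that is needed.

**Lemma 2.** *For $p=2\rho>1$,*

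$$I_{\rho,\rho}<\frac2{(p-1)p(p+1)}.$$

*Proof:* Let $d(y)=(1+y)^{-\rho}-e^{-\rho y}$. Then $d+d'/\rho=y(1+y)^{-\rho-1}$. Since $d$ vanishes at $0$ and at $\infty$, we have $\int_0^\infty d(y)d'(y)\,dy=0$. Hence

$$I_{\rho,\rho}+\rho^{-2}\int_0^\infty d'(y)^2dy=\int_0^\infty\frac{y^2\,dy}{(1+y)^{p+2}}=\frac1{p-1}-\frac2p+\frac1{p+1}=\frac2{(p-1)p(p+1)}.$$

The second term on the left is positive. ∎

**Theorem 2.** *Assume (3.1), and let $m(1-\alpha_m)\to c=\rho$. Then*

$$\lim_{n\to\infty}J_n^*/J_n(m_n,0)=B<1\qquad\text{if }\rho>1/2,$$

$$\lim_{n\to\infty}J_n^*/J_{n,opt}=A/W<1\qquad\text{if }\rho\ge2.$$

*Proof:* The limits follow from (3.5). Here $V=1+1/p$, so $V^{p-1}\le e^{1-1/p}\le p$. Lemma 2 gives

$$B^p=(p-1)I\,V^{p-1}<\frac2{p+1}<1$$

and

$$A^p=pI\Big(1+\frac2{p-1}\Big)^{p-1}<\frac{2e^2}{p^2-1}.\tag{3.6}$$

If $p\ge4$, then $p^2-1\ge15>2e^2$, and so $A<1<W$. ∎

Lemma 1 and Theorem 1 contain Hart's Theorem 4. The first assertion of Theorem 2 is his Theorem 5.

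## 4. Densities With One Rough Endpoint

We now prove Hart's Theorem 6. Values of derivatives at $0$ and $\pi$ are understood as one-sided limits.

**Theorem 3.** *Let $k\ge1$, and let $f$ be a density with $2k$ derivatives on $[0,\pi]$, the last of them square integrable. Assume that $f^{(r)}(0)=f^{(r)}(\pi)=0$ for every odd $r<2k-1$, and that one of the following holds:*

*(i) $D=f^{(2k-1)}(0)\ne0$, $f^{(2k-1)}(\pi)=0$ and $m(1-\alpha_m)\to2k$;*

*(ii) $D=f^{(2k-1)}(\pi)\ne0$, $f^{(2k-1)}(0)=0$ and $m(1+\alpha_m)\to2k$.*

*Define $m_n$, $m_n^*$ and $J_n^*$ as in Section 3 with $\rho=c=2k$, and put*

$$C_k=\Big(\frac{4k+1}{4k-1}\Big)^{1-1/(4k)}(8kI_{2k,2k})^{1/(4k)}.$$

*Then, as $n\to\infty$,*

$$J_n^*\sim\pi^{-1}C_k|D|^{1/(2k)}\,n^{1/(4k)-1},\tag{4.1}$$

$$\frac{J_n^*}{J_n(m_n,0)}\to\{(4k-1)I_{2k,2k}\}^{1/(4k)}\Big(1+\frac1{4k}\Big)^{1-1/(4k)}<1,\tag{4.2}$$

$$\frac{J_n^*}{J_{n,opt}}\to C_k\,\frac{4k\sin\{\pi/(4k)\}}{2^{1/(4k)}\pi}<1.\tag{4.3}$$

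*Proof:* Consider case (i). The function $f^{(2k-1)}$ is absolutely continuous, being everywhere differentiable with integrable derivative. For each of $g=f,f'',\dots,f^{(2k-2)}$, two integrations by parts give

$$\int_0^\pi g(x)\cos jx\,dx=-j^{-2}\Big\{g'(0)-(-1)^jg'(\pi)+\int_0^\pi g''(x)\cos jx\,dx\Big\}.$$

The endpoint conditions and the Riemann–Lebesgue lemma now yield

$$\phi_j=(-1)^kj^{-2k}\Big\{D+\int_0^\pi f^{(2k)}(x)\cos jx\,dx\Big\}\sim(-1)^kDj^{-2k}.$$

Thus (3.1) holds with $p=4k\ge4$. The relation $2n\phi_{m_n}^2\to1$ becomes $m_n\sim(2nD^2)^{1/p}$, and the equality in (3.6) says that $C_k=2^{1/p}A$. So (4.1) follows from (3.5), while (4.2) and (4.3) are the two assertions of Theorem 2.

In case (ii), replace $f(x)$ by $f(\pi-x)$ and $\alpha_m$ by $-\alpha_m$. This changes $\phi_j$ to $(-1)^j\phi_j$, leaves (2.1), (2.2), (3.4) and $|D|$ unchanged, and puts us in case (i). ∎

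## 5. Concluding Remarks

Several steps above are Hart's: the integration by parts and reflection in Section 4, the comparison of a minimizer with its neighbors, and the idea of placing $1$ between $A$ and $W$, which he used for $k\ge3$. The bias limit in Lemma 1 is his Lemma 3, whose proof he credits to Cline. There the square is expanded and its three terms are treated separately. The rescaling of the best window's risk goes back to Watson and Leadbetter (1963). Hart states the corresponding limit for algebraically decaying coefficients and omits its proof.

The principal change is Lemma 2, which applies the standard energy identity for a first order linear equation. Hart works with the bound $I_{\rho,\rho}<1/\{(p-1)p\}$, which is larger by the factor $(p+1)/2$. He then needs one calculus argument for (4.2), another for (4.3) when $k\ge3$, and tabulated exponential integrals when $k=1,2$. The two displays in the proof of Theorem 2 replace all of these.

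Little is lost in Lemma 2. For $k=1$ it gives $A^4<50/81$, so the limit in (4.3) is below $0.8$, while Hart's numerical value is about $0.77$. For $\rho=1$, the only row of his Table 1 with $\rho<2$, it gives $A<\sqrt2<\pi/2=W$.

As in Hart's theorems, all the estimators are compared at nonrandom smoothing parameters that depend on $f$. His results on nearly exponential coefficients and on cross-validation are not treated here.
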